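# An entry-wise NMF threshold, and how many communities a rank-$K$ network needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be an $n\times n$ symmetric non-negative matrix of rank $K$ with $m$ negative eigenvalues. A non-negative factorization $\Omega=ZPZ'$ in which $Z$ has $K$ columns turns the network model $\Omega$ into a Degree-Corrected Mixed-Membership (DCMM) model with $K$ communities. Known sufficient conditions confine the latent vectors of $\Omega$ to a narrow cone. We ask instead how far the *entries* of $\Omega$ may deviate from those of a rank-one matrix. For $m\le K/2$ and $n\ge K^2$, we show that the reciprocal of the critical relative deviation is
$$\min\{K,\log n\}+\min\{m,\sqrt m\log n\},$$
up to a factor $O(\log(m+2))$. So when $n$ is polynomial in $K$, the obstacle is the number of negative eigenvalues, and not the rank. We also treat $m>K/2$. Last, we determine what additional communities can achieve: with $K+s$ columns, $0\le s\le K$, the critical squared radius of the cone is $(s+1)(K-m+s)/K^2$, up to absolute constants.

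## 1 Introduction

Let $n\ge K\ge2$ and $0\le m\le K-1$. Throughout, $\Omega$ is an $n\times n$ symmetric, non-negative, irreducible matrix of rank $K$ with exactly $m$ negative eigenvalues. We study a Non-negative Matrix Factorization (NMF) problem, the first half of which was posed by Jin [6]:

$$\begin{gathered}\text{When is }\Omega=ZPZ'\text{ for non-negative }Z\in\mathbb R^{n,K}\text{ and }P\in\mathbb R^{K,K}?\\ \text{When it is not, how many more columns does }Z\text{ need?}\end{gathered}\tag{1.1}$$

**Definition 1.1** *Let $N(\Omega)$ be the least $N$ such that $\Omega=ZPZ'$ for a non-negative $Z\in\mathbb R^{n,N}$ and a symmetric non-negative $P\in\mathbb R^{N,N}$. The NMF problem is solvable for $\Omega$ if $N(\Omega)=K$.*

The number $N(\Omega)$ is called the SNT-rank in [9].

### 1.1 Rank-$K$ models, the DCMM model, and the contrast

In a rank-$K$ network model, such as the generalized random dot product graph [12], nodes $i\neq j$ are joined independently with probability $\Omega(i,j)$. The DCMM model gives each node a degree parameter and a vector of community memberships, and each pair of communities a connection rate. Normalizing the rows of $Z$ shows that $N(\Omega)$ is the least number of communities with which $\Omega$ is a DCMM model. Problem (1.1) therefore asks what it costs to insist on interpretable parameters.

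We measure the structure of $\Omega$ against a model that has degrees only. Call a positive vector $\theta\in\mathbb R^n$ a *baseline* if $\Omega-\theta\theta'$ has rank $K-1$. One baseline is $\sqrt{\lambda_1}\xi_1$, where $\lambda_1$ and $\xi_1$ are the Perron root and vector. Another is $\Omega\mathbf 1/\sqrt{\mathbf 1'\Omega\mathbf 1}$, for which $\theta\theta'$ is the Chung–Lu model with the same row sums as $\Omega$. Given a baseline, write
$$\Omega(i,j)=\theta_i\theta_j\,[1+M(i,j)].\tag{1.2}$$
Put $d=K-1$, $p=d-m$ and $J=\mathrm{diag}(I_p,-I_m)$. By Sylvester's law of inertia, $M=YJY'$ for some $Y=[y_1,\dots,y_n]'\in\mathbb R^{n,d}$. We call any such $Y$ a *factor*.

**Definition 1.2** *The contrast and the (squared) radius of $\Omega$ are*
$$\delta(\Omega)=\inf_\theta\max_{i,j}|M(i,j)|,\qquad \tau(\Omega)=\inf_{\theta,Y}\max_i\|y_i\|^2 .$$

The contrast is the largest relative change that the latent structure makes to an edge probability. We always have $\delta(\Omega)\le\tau(\Omega)$, with equality if $m=0$ or $m=K-1$.

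### 1.2 What is known

In this language, the cone condition of Jin [6] says that the problem is solvable if $m\le K/2$ and some factor has $\max_i\|y_i\|^2\le1/(K-1)$. This extends a result on completely positive matrices (see [13]). For $m>K/2$, the bound in [6] is divided by a number $a_m\ge2m-K+1$, which comes from an inverse eigenvalue problem; see [7] for an account of later work on that problem. Jin, Ke, Tang and Wang [8] give a degree-normalized spectral condition, again at the level $1/(K-1)$. Kokol Bukovšek and Šmigoc [9] show that $\Omega+\alpha\xi_1\xi_1'$ is solvable once $\alpha$ is large enough, depending on $\Omega$.

These results leave three questions. Is there a useful condition on the edge probabilities themselves? Must the condition become more severe as $K$ grows? And what happens just outside the solvable range?

### 1.3 Results and contributions

We answer the three questions with upper and lower bounds.

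First, Theorems 2.1 and 2.2 locate the largest contrast that guarantees solvability. For $m\le K/2$, a contrast of $c/(\sqrt{m+1}\log n)$ is enough, *whatever the rank*. The order $m^{-1/2}$ cannot be improved. There are matrices for which this range exceeds that of the spectral conditions in [6, 8] by a factor of order $K/\log K$.

Second, a contrast of $c(K-m)/(K^2\log K)$ is enough for every $n$ and $m$, and this is optimal up to the logarithm. No assumption on eigenvectors is needed.

Third, Theorem 2.4 gives the trade-off between the radius and the number of additional communities, up to absolute constants and for every $m$.

The sufficiency proofs replace the cone by a Gaussian width, and then use hyperbolic rotations to find a factor of small width. The lower bound for additional communities must allow memberships that are non-linear in the latent vectors. We show that $s$ additional columns gain at most a factor of order $\sqrt{s+1}$ in the relevant singular values. To our knowledge, these theorems are new.

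**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and $g$ for a standard Gaussian vector. For a matrix $X$ with rows $x_i'$, let
$$R(X)=\max_i\|x_i\|,\qquad \ell(X)=(\mathbb E\|Xg\|_\infty^2)^{1/2}.$$
Finally, $m_*=\min\{m,K-1-m\}$ and $L=\log(m_*+2)$.

## 2 Main results on NMF

All proofs are in the supplement.

**Theorem 2.1** *Fix $n\ge K\ge2$ and $0\le m\le K-1$. The NMF problem is solvable for $\Omega$ if*
$$\delta(\Omega)\cdot\frac K{K-m}\Big[\min\{K,\log n\}+\min\{m_*L,\ \sqrt{m_*}\log n\}\Big]\le c.\tag{2.3}$$

For the converse, let $\delta^*(n,K,m)$ be the supremum of those $\delta\in(0,1)$ for which every $\Omega$ with parameters $(n,K,m)$ and contrast at most $\delta$ is solvable.

**Theorem 2.2** *Fix $K\ge2$, $0\le m\le K-1$ and $n\ge K^2$. Then*
$$\frac1{\delta^*(n,K,m)}\ge c\,\frac K{K-m}\Big[\min\{K,\log n\}+\sqrt{\frac{m_*}{\log K}}\Big]+c\min\Big\{m_*,\ \frac{\sqrt{m_*}\log n}{L}\Big\}.\tag{2.4}$$

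The two theorems agree up to an absolute constant if $m_*$ is bounded or $m_*L\le\min\{K,\log n\}$. They agree up to $CL$ if $m\le0.9K$ or $\log n\ge m_*$. In all remaining cases they agree up to $C\log^{3/2}n$.

For $1\le m\le K/2$ there are four regimes, each determined up to the factor $CL$.

| Range of $\log n$ | below $\sqrt m$ | $\sqrt m$ to $m$ | $m$ to $K$ | above $K$ |
|---|---|---|---|---|
| $1/\delta^*$ | $\sqrt m\log n$ | $m$ | $\log n$ | $K$ |

In particular, if $m$ is much smaller than $K$, the level $1/K$ is necessary only for networks whose size is exponential in $K$.

### 2.1 When a factor has small Gaussian width

Theorem 2.1 combines the next two results.

**Theorem 2.3** *The NMF problem is solvable for $\Omega$ if some factor $Y$ satisfies*
$$\ell(Y)^2\le\frac{K-m}{24K}.\tag{2.5}$$

Since $\ell(Y)^2\le dR(Y)^2$, this contains the cone condition of [6] up to the numerical constant. It also shows that the order of the condition does not change at $m=K/2$. For $m=0.6K$ it allows a radius of order $1/K$, where [6, Theorem 2.5] requires order $1/K^2$.

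When $M$ is indefinite, small entries do not force a given factor to be small, because its positive and negative parts can cancel. The factor has to be chosen.

**Lemma 2.1** *Suppose $|M(i,j)|\le\delta$ for all $i,j$.*

*(a) There is a factor with $R(Y)^2\le(1+2\sqrt{m_*})\,\delta$.*

*(b) There is a factor $Y=Y_1+Y_2$ with $\ell(Y_1)^2\le Cm_*L\,\delta$ and $R(Y_2)^2\le6\delta$.*

**Remark 1.** Part (a) is a relative of John's theorem. Part (b) is a relative of the $\ell$-position of Lewis and of Figiel and Tomczak-Jaegermann [4], and it uses Pisier's K-convexity inequality [11]. Those results give factorizations with two different factors, and bounds in terms of the rank. Here the two factors must coincide, and the bounds involve only $m_*$.

### 2.2 The case of more than $K$ columns

For an integer $s\ge0$, let
$$\Delta_s=\frac{(s+1)(K-m+s)}{K^2}.$$

**Theorem 2.4** *Fix $K\ge2$, $0\le m\le K-1$ and $0\le s\le K$.*

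*(a) If $\tau(\Omega)\le c\Delta_s$, then $N(\Omega)\le K+s$.*

*(b) The same conclusion holds if*
$$\delta(\Omega)\,\big[1+\min\{\sqrt{m_*},\ (s+1)m_*L/K\}\big]\le c\Delta_s .$$

*(c) If $C\Delta_s<\delta<1$, then for all large $n$ there is an $\Omega$ with $\delta(\Omega)\le\tau(\Omega)\le\delta$ and $N(\Omega)>K+s$.*

So $\Delta_s$ is the order of the critical radius for every $(K,m,s)$. It is also the order of the critical contrast if $m_*$ is bounded or $m_*L\le K/(s+1)$.

**Remark 2.** The closest results are in convex geometry. Ben-Tal and Nemirovski [2] approximate the $d$-dimensional ball, within a constant factor, by a projection of a polyhedron with $O(d)$ facets. We use their theorem in dimension $O(s)$. Gluskin and Litvak [5] bound the asymmetry of polytopes with $d+s$ vertices, whereas a factorization involves both a section and a projection of a simplex. Litvak, Rudelson and Tomczak-Jaegermann [10] allow both operations, but their lower bound on the approximation factor is at most of order $\sqrt d$, and does not resolve the range $s\ll d$.

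## 3 How many communities does a rank-$K$ network model need?

In [6], a rank-$K$ model with fixed $K$ is shown to be a DCMM model under two assumptions. Let $(\lambda_k,\xi_k)$ be the nonzero eigenpairs of $\Omega$, and let $r_i(k)=\xi_{k+1}(i)/\xi_1(i)$. The assumptions are (A) the $\|r_i\|$ are bounded, and (B) $\max_{k\ge2}|\lambda_k/\lambda_1|\to0$. With the Perron baseline,
$$M(i,j)=\sum_{k=1}^{K-1}(\lambda_{k+1}/\lambda_1)\,r_i(k)r_j(k),$$
so (A) and (B) imply $\delta(\Omega)\to0$. By Theorem 2.1, this consequence is all that is needed, and $K$ may grow.

**Corollary 3.1** *A rank-$K$ model is a DCMM model with $K$ communities if*
$$\delta(\Omega)\le c\,\frac{K-m}K\max\Big\{\frac1{K\log K},\ \frac1{\sqrt{m_*+1}\,\log n}\Big\}.$$

The matrices in the proofs of Theorems 2.2 and 2.4(c) have equal row sums. After division by 2 they are valid network models, and they satisfy $\max_{k\ge2}|\lambda_k/\lambda_1|\le\delta$. So when $K$ grows, weak signals alone do not make a rank-$K$ model a $K$-community DCMM model. Solving for $s$ in Theorem 2.4 shows how large the excess can be.

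**Corollary 3.2** *Let $0<\delta\le c$. Over all $n$ and all rank-$K$ models of contrast at most $\delta$, the maximum of $N(\Omega)-K$ lies between*

- *$\lfloor c\delta K\rfloor$ and $C\delta K$, if $m=0$ (random dot product graphs);*
- *$\lfloor c\sqrt\delta K\rfloor$ and $C\sqrt\delta K$, if $m=K-1$.*

## 4 Two examples, and how to check condition (2.3)

The spectral condition of [6] is
$$a_i:=\sum_{k=1}^{K-1}|\lambda_{k+1}/\lambda_1|\,r_i(k)^2\le\frac1{K-1}\qquad\text{for all }i.\tag{4.6}$$

*Example 1 (two unusual nodes).* Let $n$ be even. Let $u$ have $n-2$ entries $\pm1$ with sum zero, followed by two zeros, and let $v=(0,\dots,0,1,-1)'$. The matrix $\mathbf 1\mathbf 1'+\delta(uv'+vu')$ has rank 3 and contrast at most $\delta$, while $a_n=\delta\sqrt{(n-2)/2}$. Thus (4.6) requires $\delta=O(n^{-1/2})$, and (2.3) allows a small constant.

*Example 2 (growing rank).* Let $H$ be a Hadamard matrix of order $t\ge2$, and let
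$$\Omega=\mathbf 1\mathbf 1'+\delta\begin{pmatrix}0&H\\H'&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Here $(n,K,m)=(4t,2t+1,t)$ and $a_i=\delta\sqrt t$. Condition (4.6) and the condition in [8] both require $\delta=O(K^{-3/2})$. Condition (2.3) allows $\delta=c/(\sqrt K\log K)$.

To check (2.3), no eigenvectors are needed. If $d_i$ are the row sums of $\Omega$, the Chung–Lu baseline gives
$$\delta(\Omega)\le\max_{i,j}\Big|\frac{\Omega(i,j)\sum_kd_k}{d_id_j}-1\Big|.$$
If each entry of $\Omega$ is estimated with relative error at most $\epsilon<1$, each of these ratios changes by a factor of at most $(1+\epsilon)^2/(1-\epsilon)^2$.

## 5 Discussion

The view that the DCMM model is nearly as broad as the rank-$K$ model [6, 8] holds in a much wider range than the cone condition shows. For $m\le K/2$ and networks of polynomial size, the boundary of this range is a contrast of order $(m+1)^{-1/2}$, up to logarithms.

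Our thresholds are worst-case statements: a particular matrix of large contrast may well be solvable. We have not optimized constants, and for small $K$ the explicit bound of [6] can be better.

Two gaps remain. We do not know whether the logarithmic difference between (2.3) and (2.4) can be removed. Also, when $m_*$ is of order $K$ and $s$ is large, Theorem 2.4 determines the critical radius but not the critical contrast.

---

# Supplement

We apply Definition 1.1 to all symmetric non-negative matrices. The function $N(\cdot)$ is subadditive, and $N(\Omega)=N(\mathbf 1\mathbf 1'+M)$ by (1.2). We write $Y=[Y_+,Y_-]$ and $y=(y^+,y^-)$ according to the blocks of $J$. We use four known facts.

**(F1)** *Gaussian maxima* [14]. The function $\ell$ is a norm, and deleting columns does not increase it. For $X\in\mathbb R^{n,t}$ with $n\ge2$, we have $\ell(X)^2\le\min\{t,C\log n\}R(X)^2$ and $\ell(X)\le C\,\mathbb E\|Xg\|_\infty$.

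**(F2)** *Sudakov–Fernique* [14]. If $\|u_i-u_j\|\le\|v_i-v_j\|$ for all $i,j$, then $\mathbb E\max_iu_i'g\le\mathbb E\max_iv_i'g$.

**(F3)** *Pisier's inequality* [11, Chapter 2]. Let $\|\cdot\|_X$ be a norm on $\mathbb R^d$ with $a\|v\|\le\|v\|_X\le\kappa a\|v\|$ for some $a>0$. Let $f$ be square integrable with values in $\mathbb R^d$, and let $A=\mathbb E[f(g)g']$. Then
$$(\mathbb E\|Ag\|_X^2)^{1/2}\le C\log(1+\kappa)\,(\mathbb E\|f(g)\|_X^2)^{1/2}.$$

**(F4)** *Ben-Tal–Nemirovski* [2]. For each $t$ there is a system $Ax+Bu\le b$ of at most $Ct$ linear inequalities whose projection on $x\in\mathbb R^t$ contains the unit ball and lies in the ball of radius 2.

## A Proof of Theorem 2.3

The first lemma extends the pairing of positive and negative directions in [6], and adds a random rotation.

**Lemma A.1** *Let $p\ge1$, $m\ge0$, $D=p+m$ and $X\in\mathbb R^{n,D}$. There are $D\times D$ matrices $P$ and $G$, with $P$ symmetric and non-negative, such that*
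$$GPG'=\mathrm{diag}(I_p,-I_m),\quad\|G\|\le1,\quad\|P\|\le D/p,\quad\sum_k\|XGe_k\|_\infty^2\le4\ell(X)^2 .$$

**Proof.** Write $m=m_1+\dots+m_p$ with $0\le m_j\le\lceil m/p\rceil$. Let $P$ be block diagonal. Its $j$-th block is $\mathbf 1\mathbf 1'-I$ of order $m_j+1$ if $m_j\ge1$, and the scalar 1 otherwise. Then $P$ has $p$ eigenvalues in $[1,D/p]$ and $m$ eigenvalues equal to $-1$.

Write $P=O\Lambda O'$ with the positive eigenvalues first, and let $G_0=|\Lambda|^{-1/2}O'$. Put $G=UG_0$, where $U$ is Haar distributed on $O(p)\times O(m)$. The first three claims hold for every $U$.

For a fixed $v$, each of the two parts of $Uv$ is uniform on a sphere. Hence
$$\mathbb E\|XUv\|_\infty^2\le2\ell(X_+)^2\|v^+\|^2/p+2\ell(X_-)^2\|v^-\|^2/m,$$
where the last term is absent if $m=0$. Sum this over the columns $v$ of $G_0$. Each row of $G_0$ has norm at most 1, so the sum is at most $4\ell(X)^2$. Some $U$ therefore satisfies the last claim. ∎

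The second lemma removes negative entries.

**Lemma A.2** *Let $M=\Phi P\Phi'$, with $P\in\mathbb R^{D,D}$ symmetric and non-negative. Suppose $|\Phi|\le S$ entry-wise, where $S=TH'$ for non-negative matrices $T,H$ with $j$ columns. Then*
$$N(M+3SPS')\le D+2j.$$
*If $S=\mathbf 1h'$ and $h'Ph>0$, the bound improves to $D+1$.*

**Proof.** Let $Z_1=S+\Phi$ and $Z_2=(S-\Phi)PH$. Both are non-negative, and expanding gives
$$M+3SPS'=Z_1PZ_1'+Z_2T'+TZ_2'.$$
This is a factorization with $Z=[Z_1,Z_2,T]$. If $S=\mathbf 1h'$, then $T=\mathbf 1=(Z_1Ph+Z_2)/(2h'Ph)$. So $T$ is a non-negative combination of the other columns, and substituting this expression removes it. ∎

We now prove Theorem 2.3. Suppose first that $p\ge1$. Apply Lemma A.1 with $X=Y$, and let $\Phi=YG$ and $h_k=\|\Phi e_k\|_\infty$. Then $M=\Phi P\Phi'$ and $|\Phi|\le\mathbf 1h'$. Since $p\ge(K-m)/2$, condition (2.5) gives
$$h'Ph\le4(d/p)\,\ell(Y)^2\le1/3.$$
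Also $h'Ph\ge\max|M(i,j)|>0$. Multiply $h$ by a scalar at least 1 so that $h'Ph=1/3$. Lemma A.2 gives $N(\mathbf 1\mathbf 1'+M)\le d+1=K$.

Now let $p=0$, so that $M=-YY'$. Averaging over $O(d)$ gives an orthogonal $U$ for which the numbers $h_k=\|YUe_k\|_\infty$ satisfy $\|h\|\le\ell(Y)$. By (2.5), $a:=\|h\|_1\le\sqrt d\,\ell(Y)<1/3$.

Every row $x$ of $YU$ satisfies $x+h\ge0$ and $\mathbf 1'(x+h)\le2a$. So it lies in the simplex with vertices $v_0=-h$ and $v_k=-h+2ae_k$, $1\le k\le d$. These $K$ vertices have norm at most $3a<1$. Let the rows of $Z$ be the barycentric coordinates, and let $P(k,l)=1-v_k'v_l>0$. Then $ZPZ'=\mathbf 1\mathbf 1'+M$. ∎

## B Proof of Lemma 2.1 and Theorem 2.1

By scaling, assume $\delta=1$. Replacing $M$ by $-M$ if necessary, assume $m=m_*$. For every factor,
$$\|y_i\|^2=M(i,i)+2\|y_i^-\|^2.\tag{B.1}$$
If $m=0$, both claims follow, with $Y_1=0$. So let $m\ge1$.

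**An optimality condition.** Let $\mathcal F$ be a norm on $\mathbb R^{n,m}$. By (B.1) and compactness, some factor $Y$ minimizes $\mathcal F(Y_-)$. For $A\in\mathbb R^{p,m}$, the symmetric matrix $B=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$ anticommutes with $J$. Hence $Ye^{\epsilon B}$ is again a factor, and its negative part is $Y_-+\epsilon Y_+A+O(\epsilon^2)$.

By minimality and convexity, $\mathcal F(Y_-+Y_+A)\ge\mathcal F(Y_-)$ for all $A$. The Hahn–Banach theorem gives a matrix $W\in\mathbb R^{n,m}$ of dual norm 1 with
$$\mathrm{tr}(W'Y_-)=\mathcal F(Y_-),\qquad W'Y_+=0.\tag{B.2}$$

**Part (a).** Take $\mathcal F=R$ and put $r=R(Y_-)$. The dual norm is $\sum_i\|w_i\|$. So the first identity in (B.2) forces $w_i=\mu_iy_i^-/r$, where $\mu$ is a probability vector supported on rows with $\|y_i^-\|=r$. The second identity gives $\sum_i\mu_iy_i^-(y_i^+)'=0$.

Let $S_\pm=\sum_i\mu_iy_i^\pm(y_i^\pm)'$. The cross terms vanish, so
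$$1\ge\sum_{i,j}\mu_i\mu_jM(i,j)^2=\|S_+\|_F^2+\|S_-\|_F^2\ge\frac{(\mathrm{tr}\,S_-)^2}m=\frac{r^4}m.$$
Together with (B.1), this proves (a).

**Part (b).** Let $Y_0$ be the factor from (a), and let $R_0^2=1+2\sqrt m$. Define
$$\|v\|_X=\max\{\|Y_0v\|_\infty,\ \|v\|/R_0\},\qquad v\in\mathbb R^d.$$
This norm satisfies the hypothesis of (F3) with $\kappa=R_0^2$.

Now take $\mathcal F=\ell$, with minimizer $Y$ and with $W$ as in (B.2). The norm $\ell$ is the restriction of the $L_2(\ell_\infty^n)$ norm to linear functions of $g$. By Hahn–Banach, $W=\mathbb E[\psi(g)g']$ for some $\psi$ with $\mathbb E\|\psi(g)\|_1^2\le1$.

Let $f=JY_0'\psi$. Then $\|Y_0f\|_\infty=\|M\psi\|_\infty\le\|\psi\|_1$ and $\|f\|\le R_0\|\psi\|_1$. So $\|f\|_X\le\|\psi\|_1$. Since $Y_0\mathbb E[f(g)g']=MW$, (F3) yields $\ell(MW)\le CL$. By (B.2),
$$\frac{\ell(Y_-)^2}m\le\|W'Y_-\|_F^2=-\mathrm{tr}(W'MW)\le\ell(MW)\le CL.\tag{B.3}$$

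It remains to pass from $Y_-$ to $Y$. For $x,y\in\{0,y_1,\dots,y_n\}$ we have $(x-y)'J(x-y)\le4$, that is,
$$\|x-y\|^2\le2\|x^--y^-\|^2+4.\tag{B.4}$$
Choose a maximal subset $\mathcal T$ of these points that contains 0 and whose negative parts have pairwise distances at least 1. Let row $i$ of $Y_1$ be a point of $\mathcal T$ whose negative part is within distance 1 of $y_i^-$, and let $Y_2=Y-Y_1$.

By (B.4), $R(Y_2)^2\le6$. Also by (B.4), $\|x-y\|^2\le6\|x^--y^-\|^2$ on $\mathcal T$. Using $0\in\mathcal T$ and (F2),
$$\mathbb E\|Y_1g\|_\infty\le2\,\mathbb E\max_{x\in\mathcal T}x'g\le2\sqrt6\,\ell(Y_-).$$
Now (F1) and (B.3) prove (b). ∎

**Proof of Theorem 2.1.** Choose a baseline with $\max|M(i,j)|\le\delta:=2\delta(\Omega)$, and let $b=\min\{K,\log n\}$. By (F1), the factor in Lemma 2.1(a) has $\ell(Y)^2\le C\delta(b+\sqrt{m_*}\log n)$. The factor in (b) has $\ell(Y)^2\le C\delta(b+m_*L)$. Apply Theorem 2.3 to the better of the two. ∎

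## C Proof of Theorem 2.4(a) and (b)

We show that $N(\Omega)\le K+s$ whenever some factor $Y=Y_1+Y_2$ satisfies
$$\frac K{K-m+s}\Big[\ell(Y_1)^2+\frac K{s+1}R(Y_2)^2\Big]\le c.\tag{C.1}$$
Part (a) is the case $Y_1=0$. Part (b) follows by inserting the two factors from Lemma 2.1.

The next lemma combines (F4) with arguments from [15] and [9, Proposition 2.3].

**Lemma C.1** *Let $Q(i,j)=1-x_i'v_j$ be symmetric, where $x_i,v_j\in\mathbb R^t$, $\|x_i\|\le1$ and $\|v_j\|\le1/2$. Then $N(Q)\le Ct$.*

**Proof.** The inequality $v_j'x\le1$ holds on the polyhedron in (F4). By Farkas' lemma,
$$1-v_j'x=\alpha_j+\beta_j'(b-Ax-Bu)$$
identically in $(x,u)$, for some $\alpha_j\ge0$ and $\beta_j\ge0$. Evaluate this at feasible points $(x_i,u_i)$. We get $Q=UV'$ for non-negative matrices $U,V$ with at most $Ct$ columns. By symmetry, $Q=(UV'+VU')/2$, which is a factorization with $Z=[U,V]$. ∎

Let $1\le t\le K$ be an integer. Add $t$ zero columns to the positive blocks of $Y$, $Y_1$ and $Y_2$, so that each has $D=d+t$ columns. Apply Lemma A.1 with $p+t$ in place of $p$ and with $X=Y_1$. Then $M=\Phi P\Phi'$, where $\Phi=Y_1G+Y_2G$.

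Put $h_k=\|Y_1Ge_k\|_\infty$. Partition the $D$ columns into $t$ groups of size at most $2D/t$. Let $u_B(i)$ be the norm of the part of row $i$ of $Y_2G$ that lies in group $B$. Define
$$S(i,k)=h_k+u_B(i)\qquad\text{for }k\in B.$$
Then $|\Phi|\le S$, and $S=TH'$ for non-negative $T,H$ with $t+1$ columns. Since $\sum_Bu_B(i)^2\le R(Y_2)^2$, the rows $s_i'$ of $S$ satisfy
$$\|s_i\|^2\le\sigma^2:=8\ell(Y_1)^2+(4D/t)R(Y_2)^2.$$

Decompose
$$\mathbf 1\mathbf 1'+M=(M+3SPS')+(\mathbf 1\mathbf 1'-3SPS').$$
By Lemma A.2, the first term needs at most $D+2(t+1)$ columns.

For the second term, let $\Pi$ be the projection on the column space of $H$. This space contains all $s_i$ and has dimension at most $t+1$. Lemma C.1 applies in it, with $x_i=s_i/\sigma$ and $v_j=3\sigma\Pi Ps_j$, provided that
$$\frac{3D\sigma^2}{p+t}\le\frac12.\tag{C.2}$$
So (C.2) implies $N(\Omega)\le K+C_1t$ for an absolute constant $C_1\ge1$.

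If $s\ge C_1$, take $t=\lfloor s/C_1\rfloor$. Then $D\le2K$, $t\ge c(s+1)$ and $p+t\ge c(K-m+s)$, so (C.1) implies (C.2). If $s<C_1$, use $\ell(Y)\le\ell(Y_1)+\sqrt d\,R(Y_2)$. Then (C.1) implies (2.5), and $N(\Omega)=K$. ∎

## D Proof of Theorem 2.4(c)

All our lower bounds use the following setting. The list $y_1,\dots,y_n$ spans $\mathbb R^d$, is invariant under $y\mapsto-y$, and satisfies $|y_i'Jy_j|\le1$. Let $\mathcal C$ be its convex hull. For $0<\delta<1$, let
$$\Omega=\mathbf 1\mathbf 1'+\delta YJY'.\tag{D.1}$$
This matrix is positive, has rank $K$ and $m$ negative eigenvalues, and has contrast at most $\delta$. We may increase $n$ by adding points $y_i=0$.

**Lemma D.1** *Suppose $N=N(\Omega)\le K+s$. There are a symmetric non-negative $P\in\mathbb R^{N,N}$, a matrix $\Gamma\in\mathbb R^{N,d}$, and a subspace $\mathcal N\perp\mathbf 1$ of $\mathbb R^N$ with $\dim\mathcal N\le s$, such that*
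$$\mathbf 1'P\mathbf 1=1,\qquad\Gamma'P\Gamma=\delta J,\tag{D.2}$$
*and*
$$|x'\Gamma y|\le\mathbf 1'x\qquad\text{for all }y\in\mathcal C\text{ and all }x\ge0\text{ with }x\perp\mathcal N.\tag{D.3}$$

**Proof.** Take a minimal factorization $\Omega=ZPZ'$. Neither $Z$ nor $P$ has a zero column. Let $\mathcal A$ be the span of the rows $z_i$ of $Z$.

We have $z_i'Pz_j=1+\delta y_i'Jy_j$, and the vectors $(1,y_j)$ span $\mathbb R^K$. So every linear relation among the $z_i$ also holds among the $(1,y_i)$. Therefore $z_i\mapsto(1,y_i)$ extends to a linear surjection $\pi:\mathcal A\to\mathbb R^K$. It carries the form $P$ to the form $\mathrm{diag}(1,\delta J)$. Its kernel $\mathcal N$ has dimension at most $s$.

Consider $F=\{z\in\mathcal A:z\ge0,\ \pi z=(1,0)\}$. It contains the mean $\bar z$ of the $z_i$, which is positive. It is compact, because $P\bar z$ is positive and $z'P\bar z=1$ on $F$. Rescale the columns of $Z$, and $P$ accordingly, so that $\prod_kz(k)$ is maximized over $F$ at $z=\mathbf 1$. The first-order condition gives $\mathcal N\perp\mathbf 1$.

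Choose a linear map $\Gamma:\mathbb R^d\to\mathcal A$ with $\pi\Gamma y=(0,y)$. Then (D.2) holds, and $z_i-\mathbf 1-\Gamma y_i\in\mathcal N$. For $x$ as in (D.3), this gives $\mathbf 1'x+x'\Gamma y_i=x'z_i\ge0$. Symmetry and convexity finish the proof. ∎

When $s=0$, we can take $x=e_k$ in (D.3). When $s>0$, the next lemma supplies a substitute. Its second-order argument is in the spirit of Ball and Prodromou [1].

**Lemma D.2** *Let $\mathcal N\perp\mathbf 1$ be a subspace of $\mathbb R^N$ of dimension at most $s$. Let $\Pi$ be an orthogonal projection of rank $r\ge4(s+1)$. There is an $x\ge0$ with*
$$x\perp\mathcal N,\qquad\mathbf 1'x=2(s+1)N/r,\qquad\|\Pi x\|^2\ge(s+1)/4.$$

**Proof.** Let $\eta=2(s+1)/r\le1/2$. Maximize
$$f(x)=x'\Pi x+\tfrac12\sum_k\Pi(k,k)\,x_k(1-x_k)$$
over all $x\in[0,1]^N$ with $x\perp\mathcal N$ and $\mathbf 1'x=\eta N$. The point $\eta\mathbf 1$ is feasible, so the maximum is at least $r\eta(1-\eta)/2\ge(s+1)/2$.

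At a maximizer $x$, let $T=\mathrm{diag}\big(\sqrt{x_k(1-x_k)}\big)$. If $Tv$ is orthogonal to $\mathcal N$ and to $\mathbf 1$, then $x\pm\epsilon Tv$ is feasible for small $\epsilon$. So the matrix
$$T\big[\Pi-\tfrac12\mathrm{diag}(\Pi)\big]T$$
is negative semi-definite on a subspace of codimension at most $s+1$. It thus has at most $s+1$ positive eigenvalues, each at most $\|T\|^2\le1/4$. Its trace is exactly the second term of $f(x)$. That term is therefore at most $(s+1)/4$, and so $x'\Pi x\ge(s+1)/4$. ∎

**Lemma D.3** *Let $V\subset\mathbb R^d$ be a subspace of dimension $t\ge d/3$. Suppose that either $V\subset\{y^+=0\}$, or $V\subset\{y^-=0\}$ and $p\ge m$. Suppose $\mathcal C$ contains the ball of $V$ with center 0 and radius $\rho$. If $N(\Omega)\le K+s$, then $\delta\rho^2\le C\Delta_s$.*

**Proof.** Since $|y'Jy|\le1$ on $\mathcal C$, we have $\rho\le1$. If $t<16(s+1)$, then $\Delta_s\ge c$ and the claim is immediate. Otherwise let $r=\lfloor t/4\rfloor$. Then $r\ge4(s+1)$, $r\ge cK$ and $N\le2K$.

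Take $P,\Gamma,\mathcal N$ from Lemma D.1. Let $\sigma$ be the $r$-th largest singular value of the restriction $\Gamma_V$ of $\Gamma$ to $V$. Let $\Pi$ project on its first $r$ left singular vectors. For the vector $x$ of Lemma D.2, (D.3) gives
$$\frac{\sigma\sqrt{s+1}}2\le\|\Gamma_V'x\|\le\frac{2(s+1)N}{r\rho}.$$
Hence
$$\sigma^2\rho^2\le C(s+1).\tag{D.4}$$

The entries of $P$ sum to 1, so fewer than $r$ rows have a sum above $1/r$. Delete these rows and the corresponding columns. The remaining matrix $P_0$ has $\|P_0\|\le1/r$.

There is a subspace $V_0\subset V$ of dimension at least $t-2r\ge t/2$ on which $\|\Gamma y\|\le\sigma\|y\|$ and on which $\Gamma y$ vanishes at the deleted coordinates. On $V_0$, (D.2) gives
$$(\Gamma y)'P_0(\Gamma y)=\delta\,y'Jy.\tag{D.5}$$

If $V\subset\{y^-=0\}$, then (D.5) gives $\delta\le\sigma^2/r$. In this case $K-m\ge K/2$, and the claim follows from (D.4).

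If $V\subset\{y^+=0\}$, then (D.5) shows that $P_0$ has at least $t/2$ eigenvalues at most $-\delta/\sigma^2$. By (D.2), $P$ has at least $m$ negative eigenvalues. So $P$, and hence $P_0$, has at most $N-m$ positive ones. As $P_0$ is non-negative,
$$0\le\mathrm{tr}\,P_0\le\frac{K-m+s}r-\frac{t\delta}{2\sigma^2}.$$
Together with (D.4), this proves the claim. ∎

For Theorem 2.4(c), let the $y_i$ form a symmetric $1/2$-net of the unit sphere of $\mathbb R^d$. The matrix (D.1) has $\tau(\Omega)\le\delta$, and $\mathcal C$ contains the ball of radius $1/2$. Apply Lemma D.3, with $V$ the larger of the two eigenspaces of $J$. ∎

## E Proof of Theorem 2.2

Suppose that every matrix with parameters $(n,K,m)$ and contrast at most $\delta<1$ is solvable. We bound $1/\delta$ from below by each of the three terms in (2.4), using three matrices of the form (D.1). Note that $n\ge K^2\ge4d$.

### E.1 The term $\frac K{K-m}\min\{K,\log n\}$

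We use a standard block construction, as in [10]. Let
$$h=\min\big\{d,\ \max\{1,\lfloor\log_5(n/2d)\rfloor\}\big\}.$$
Since $n\ge K^2$, we have $h\ge c\min\{K,\log n\}$.

Split the $d$ coordinates into $\lceil d/h\rceil$ blocks of size at most $h$. In the unit sphere of each block, take a symmetric $1/2$-net with at most $2\cdot5^h$ points (two points if $h=1$). This uses at most $n$ points in all. Their convex hull contains the ball of radius $\rho=\frac12\lceil d/h\rceil^{-1/2}$, by the Cauchy–Schwarz inequality.

Apply Lemma D.3 with $s=0$ and with $V$ the larger eigenspace of $J$. It gives $1/\delta\ge chK/(K-m)$.

### E.2 The term $\min\{m_*,\sqrt{m_*}\log n/L\}$

Assume $m_*\ge1$. For a finite symmetric set $\mathcal U$, write $\|a\|_{\mathcal U}=\max_{u\in\mathcal U}|a'u|$. Call two finite symmetric spanning sets $\mathcal U,\mathcal V$ in the same space a *$\beta$-pair* if
$$|u'v|\le1\quad(u\in\mathcal U,\ v\in\mathcal V),\qquad|a'b|\le\sqrt\beta\,\|a\|_{\mathcal U}\|b\|_{\mathcal V}\quad\text{for all }a,b.$$

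Let $\beta$ be a power of 2. The signed coordinate vectors and the signed rows of a Hadamard matrix form a $\beta$-pair in $\mathbb R^\beta$. Indeed, $\|a\|\le\sqrt\beta\|a\|_{\mathcal U}$ and $\|b\|\le\|b\|_{\mathcal V}$.

If $(\mathcal U,\mathcal V)$ is a $\beta$-pair, then so is
$$\big(\mathcal U\times\mathcal U,\ (\mathcal V\times\{0\})\cup(\{0\}\times\mathcal V)\big),$$
because the first norm becomes a sum and the second a maximum. We apply this doubling with the roles of the two sets alternating, as in the polytopes with few vertices and few facets in [3].

If $q$ bounds the sizes of both sets, then after two doublings $4q^2$ does. Initially $q=2\beta$. After $2j$ doublings we therefore have a $\beta$-pair in dimension $4^j\beta$, and each set has at most $(8\beta)^{2^j}/4$ points.

Let $t$ be the largest power of 2 not exceeding $m_*$. Let $j\ge0$ be the largest integer with $4^j\le t$ and $(8t)^{2^j}\le n$; it exists because $8t\le4d\le n$. Take $\beta=t/4^j$.

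Choose coordinates in which the form $J$ is the direct sum of $\begin{pmatrix}0&I_t\\I_t&0\end{pmatrix}$ and a diagonal matrix of signs. Lemma D.1 is unaffected by this change. Take the points $(u,0,0)$ for $u\in\mathcal U$, the points $(0,v,0)$ for $v\in\mathcal V$, and the signed coordinate vectors of the last block. There are at most $n/2+2d\le n$ of them.

Apply Lemma D.1 with $s=0$, and write row $k$ of $\Gamma$ as $(a_k,b_k,\cdot)$. By (D.3), $\|a_k\|_{\mathcal U}\le1$ and $\|b_k\|_{\mathcal V}\le1$. By (D.2), $\sum_{k,l}P(k,l)a_kb_l'=\delta I_t$. Taking traces,
$$\delta t=\sum_{k,l}P(k,l)\,a_k'b_l\le\sqrt\beta.$$
By the maximality of $j$,
$$\frac1\delta\ge2^j\sqrt t\ge\frac12\min\Big\{t,\ \frac{\sqrt t\log n}{\log(8t)}\Big\}.$$
Since $m_*/2<t\le m_*$, this is the required bound.

### E.3 The term $\frac K{K-m}\sqrt{m_*/\log K}$

If $m_*=0$, there is nothing to prove. If $m<2p$, then $K/(K-m)\le3$ and the bound follows from Section E.2. So let $m\ge2p\ge2$, in which case $m_*=p$.

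Let $\mu=2\sqrt{\log K/p}$. By Hoeffding's inequality and a union bound, there are normalized sign vectors $u_1,\dots,u_m\in\mathbb R^p$ with $|u_k'u_l|\le\mu$ for $k\ne l$. Take the points $\pm\mu^{-1/2}(u_k,e_k)$, $1\le k\le m$. Add small multiples of the $2d$ signed coordinate vectors, so that the list spans $\mathbb R^d$. There are at most $4d\le n$ points, and $|y_i'Jy_j|\le1$.

The subspace $V=\{(0,x):\sum_kx_ku_k=0\}$ has dimension at least $m-p\ge d/3$. The hull $\mathcal C$ contains every $(0,x)\in V$ with $\|x\|_1\le\mu^{-1/2}$. So it contains the ball of $V$ with $\rho^2=1/(\mu m)$. Lemma D.3 with $s=0$ gives
$$\frac1\delta\ge\frac{cK}{(K-m)\,\mu}.$$
This is the last of the three bounds, and Theorem 2.2 follows. ∎
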